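\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,dsfont}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[2]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\hlam}{\hat{\bm{\lambda}}}
\newcommand{\gam}{\bm{\gamma}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\del}{\bm{\delta}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
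\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of the Cost-Delay Tradeoff of Learn-and-Adapt
Stochastic Dual Gradients in Nondegenerate Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The learn-and-adapt stochastic dual gradient (LA-SDG) method of Chen, Ling
and Giannakis allocates network resources under i.i.d.\ states and smooth,
strongly convex costs. Its main guarantee is an $\mathcal{O}(\mu)$ cost gap
with average queue length $\mathcal{O}(\log^2(\mu)/\sqrt{\mu})$, for a small
stepsize $\mu$. This paper gives a short, self-contained proof, whose core is
one expansion of the squared distance from the current price to a ball around
the optimal one. Radius zero bounds the queues, and larger radii bound the
cost. Besides the original assumptions, the proof uses a nondegeneracy
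condition. This condition is shown to be equivalent to the quadratic growth of
the dual function on which the original proof rests. It cannot simply be
dropped: there is a single-queue instance that meets all the original
assumptions, and in which no policy attains the tradeoff.
\end{abstract}

\section{Introduction}

Operators of cloud, communication and power networks must balance the cost of
serving a random workload against the time that the workload spends in queues.
Following \cite{tassiulas1992}, the usual approach treats queue lengths as
prices. The resulting stochastic dual gradient (SDG) method with stepsize
$\mu$ comes within $\mathcal{O}(\mu)$ of the optimal cost, with queues of
length $\mathcal{O}(1/\mu)$ \cite{neely2010}. In energy-delay problems with
curved costs, the fundamental limit is instead of order $1/\sqrt{\mu}$
\cite{berry2002}, and it can be reached up to a logarithm \cite{neely2007}.

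Much of the backlog of SDG serves only to store the optimal Lagrange
multiplier. Huang and Neely \cite{huang2011} made this precise through an
exponential Lyapunov function, and proposed subtracting the stored part.
Huang, Liu and Hao \cite{huang2014} learned that part from a histogram of
finitely many states, while \cite{chen2017saga} learned it by stochastic
averaging, assuming a strongly concave dual function. The LA-SDG method of
Chen, Ling and Giannakis \cite{clg} learns it with one extra gradient per
slot. Their main result \cite[Theorems 2 and 3]{clg} is the cost-delay
tradeoff $[\mu,\log^2(\mu)/\sqrt{\mu}]$.

The proof in \cite{clg} has many stages. Quadratic growth of the dual function
is derived from an error bound in \cite{hong2017}, by way of a
Polyak-{\L}ojasiewicz inequality and a gradient flow. Almost sure convergence
of the learned multiplier then gives a drift towards a moving target after a
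random time. A supermartingale, a large-deviation bound adapted from
\cite{huang2011}, a lemma from \cite{huang2014} and two more drift
computations complete the argument.

The present paper obtains the tradeoff without importing any of these results.
Its contributions are as follows.
\begin{enumerate}
\item[c1)] Under the four assumptions of \cite{clg} and a nondegeneracy
condition, all conclusions of \cite[Theorems 2 and 3]{clg} are proved for
small $\mu$, with explicit bounds. Both the mean and the tail of the price
error come from one quadratic drift inequality. The bounds also show that a
smaller bias reduces $\log^2(\mu)$ to $\log(1/\mu)$.
\item[c2)] Nondegeneracy is shown to hold exactly when the quadratic growth
asserted in \cite[Lemma 2]{clg} holds around the optimal multiplier, so no
instance within reach of the original argument is lost. Under the four
original assumptions alone, both that lemma and the tradeoff are false, even
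if the multiplier is unique.
\end{enumerate}

Several ideas are borrowed. Truncating a Lyapunov function at a variable level
to obtain a recursion for tail probabilities is the method of Bertsimas,
Gamarnik and Tsitsiklis \cite{bgt2001}, and a squared positive part serves as
a test function in \cite{liu2018}. The learning step is handled by the
standard estimate of stochastic approximation \cite{nemirovski2009}. The cost
is handled by drift-plus-penalty \cite{neely2010}, and is reduced to unused
service as in \cite{huang2014,clg}. The simplification comes from applying the
truncation to the effective price, where the learning error is an additive
term whose time average is zero.

\emph{Notation}. The norm $\|\cdot\|$ is Euclidean, and $\ind\{\cdot\}$ is an
indicator. Vector inequalities and $[a]^+:=\max\{a,0\}$ act on each entry. The
long-run average of a random sequence is
\[
\av{Y_t}:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\EE[Y_t].
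\]
It is monotone and subadditive, and it ignores finitely many integrable terms.
By telescoping, $\av{V_t-V_{t+1}}\le0$ for any integrable $V_t\ge0$.

\section{Network Resource Allocation}

This section recalls the model of \cite{clg} and its dual problem.

\subsection{The model}

A network with $I$ nodes and $E$ links has incidence matrix
$\bA\in\{0,\pm1\}^{I\times E}$. Entry $(i,e)$ is $1$ when link $e$ enters node
$i$, and $-1$ when it leaves node $i$. Every node has an outgoing link, and no
link leaves two nodes. In slot $t$, the controller sees a state $\bs_t$, which
determines the arrivals $\bc_t\in\RR_+^I$ and a cost function $\Psi_t$. As
usual, $\Psi_t(\bx)$ is taken to be measurable and integrable for each $\bx$.
The controller picks $\bx_t$ in the box
$\cX:=\{\bx:\bzero\le\bx\le\bar{\bx}\}$, and the queues move to
\begin{equation}\label{eq.queue}
\bq_{t+1}=[\bq_t+\bA\bx_t+\bc_t]^+.
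\end{equation}
The benchmark is the least cost of a stable policy,
\begin{equation}\label{eq.prob}
\Psi^*:=\inf\big\{\av{\Psi_t(\bx_t)}:\ \bx_t\in\cX,\
\av{\|\bq_t\|}<\infty\big\}.
\end{equation}

\subsection{Lagrange dual}

For a price $\lam\in\RR^I$, possibly with negative entries, let
\begin{equation}
\cL_t(\bx,\lam):=\Psi_t(\bx)+\lam^\top(\bA\bx+\bc_t).
\end{equation}
Write $\bx_t(\lam)$ for its minimizer over $\cX$, and $\cD_t(\lam)$ for the
minimum. Put $\bg_t(\lam):=\bA\bx_t(\lam)+\bc_t$. The dual problem is
\begin{equation}\label{eq.dual}
\cD^*:=\max_{\lam\ge\bzero}\cD(\lam),\qquad \cD(\lam):=\EE[\cD_t(\lam)].
\end{equation}

\section{Learn-and-Adapt SDG}

The parameters of LA-SDG are a stepsize $\mu>0$, a bias $\bth\ge\bzero$, and
learning rates $\eta_t=\eta_1/\sqrt t$ with any $\eta_1>0$. Starting from
fixed $\bq_1,\hlam_1\ge\bzero$, it runs \eqref{eq.queue} together with
\begin{subequations}\label{eq.alg}
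\begin{align}
\gam_t&=\hlam_t+\mu\bq_t-\bth,\qquad \bx_t=\bx_t(\gam_t),\label{eq.gamma}\\
\hlam_{t+1}&=\big[\hlam_t+\eta_t\,\bg_t(\hlam_t)\big]^+.\label{eq.learn}
\end{align}
\end{subequations}
Thus $\hlam_t$ is a learned price, and $\gam_t$ is the effective price that
drives the allocation. The bias in \cite[Algorithm 1]{clg} is
$\bth=\sqrt\mu\log^2(\mu)\mathbf{1}$. The vectors $\bq_t$, $\hlam_t$ and
$\gam_t$ are determined by the history $\cF_t$ generated by
$\bs_1,\ldots,\bs_{t-1}$.

\section{Optimality and Stability of LA-SDG}

The first four assumptions are those of \cite{clg}.

\begin{assumption}\label{as.iid}
The states $\bs_t$ form a bounded i.i.d.\ sequence.
\end{assumption}
\begin{assumption}\label{as.cost}
On $\cX$, the cost $\Psi_t$ is non-decreasing in each entry and
$\sigma$-strongly convex, and $\nabla\Psi_t$ is $L_{\rm p}$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as.slater}
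Some map $\bm{\chi}$ from states to $\cX$ has
$\EE[\bA\bm{\chi}(\bs_t)+\bc_t]\le-\bm{\zeta}$, with $\bm{\zeta}>\bzero$.
\end{assumption}
\begin{assumption}\label{as.bound}
$\|\bA\bx+\bc_t\|\le M$ for all $\bx\in\cX$ and all $t$.
\end{assumption}

The minimizer $\bx_t(\lam)$ is unique, so the concave function $\cD_t$ has
gradient $\bg_t(\lam)$ by Danskin's theorem \cite{bertsekas2003}. As this
gradient is bounded, $\nabla\cD(\lam)=\EE[\bg_t(\lam)]$. The maximum in
\eqref{eq.dual} is attained, because
$\cD(\lam)\le\EE[\Psi_t(\bar\bx)]-\bm{\zeta}^\top\lam$ for $\lam\ge\bzero$.
Fix a maximizer $\lam^*$, and set $\bx_t^*:=\bx_t(\lam^*)$.

Call $\bv\in\RR^E$ a \emph{move} if it is a coordinate unit vector or the
negative of one. A move is \emph{feasible} in slot $t$ if
$\bx_t^*+\tau\bv\in\cX$ for some $\tau>0$. It is \emph{free} if, in addition,
$\bv^\top\nabla_{\bx}\cL_t(\bx_t^*,\lam^*)=0$.

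\begin{assumption}[Nondegeneracy]\label{as.nd}
For each nonzero $\del\in\RR^I$, some move $\bv$ with $\del^\top\bA\bv<0$ is
free with positive probability.
\end{assumption}

In words, every change of price has a chance of provoking an immediate
response. For example, consider the links that operate strictly between zero
and capacity with positive probability. Assumption \ref{as.nd} holds if these
links connect every node to an exit of the network, since their columns then
span $\RR^I$. Section \ref{sec.nd} shows that the assumption is equivalent to
a property that the analysis in \cite{clg} already uses.

The analysis starts with the growth of the dual function. Let
$h(r):=r\min\{r,1\}$. Treating $r\le\rho$ and $r>\rho$ separately gives
\begin{equation}\label{eq.h}
r\le\rho+h(r)/\rho,\qquad r\ge0,\quad 0<\rho\le1.
\end{equation}

\begin{lemma}\label{lem.growth}
Under Assumptions \ref{as.iid}--\ref{as.nd}, there is $\kappa>0$ such that for
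all $\del\in\RR^I$,
\begin{equation}\label{eq.growth}
\del^\top\nabla\cD(\lam^*+\del)\le\cD(\lam^*+\del)-\cD^*
\le-\kappa h(\|\del\|).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app.growth}.
\end{proof}

The constant $\kappa$ depends only on the instance. Denote the errors of the
two prices by
\[
\varepsilon_t:=\|\hlam_t-\lam^*\|,\qquad r_t:=\|\gam_t-\lam^*\|.
\]
For the learned price, convergence on average will be enough.

\begin{lemma}\label{lem.learn}
Under Assumptions \ref{as.iid}--\ref{as.nd}, $\av{\varepsilon_t}=0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app.learn}.
\end{proof}

The effective price fluctuates on the scale
\begin{equation}\label{eq.ell}
\ell:=M\sqrt{12\mu/\kappa}.
\end{equation}
Let $\mu_0:=\min\{3/\kappa,\ \kappa/(12M^2)\}$, so that $2\mu M\le\ell\le1$
whenever $\mu\le\mu_0$. Define the tail $p(b):=\av{\ind\{r_t>b\}}$. The next
lemma is the core of the proof.

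\begin{lemma}\label{lem.ball}
Under Assumptions \ref{as.iid}--\ref{as.nd}, for $\mu\le\mu_0$, any
$\bth\ge\bzero$, and any radius $b\ge0$,
\begin{equation}\label{eq.ball}
\big\langle[r_t-b]^+\min\{r_t,1\}\big\rangle\le\frac{\ell^2}{2}\,p(b-\ell).
\end{equation}
Consequently,
\begin{equation}\label{eq.meantail}
\av{r_t}\le\frac{3\ell}{2},\qquad
p(b)\le2^{1-b/(2\ell)}\ \ \text{for all } b\in\RR.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app.ball}.
\end{proof}

Inequality \eqref{eq.ball} is the usual stochastic gradient estimate, with the
point $\lam^*$ replaced by a ball of radius $b$. The gain is that gradient
noise costs nothing while $\gam_t$ is deep inside the ball, which explains the
factor $p(b-\ell)$. The mean bound in \eqref{eq.meantail} gives stability.

\begin{theorem}\label{thm.queue}
Under Assumptions \ref{as.iid}--\ref{as.nd}, let $\mu\le\mu_0$,
$\bth\ge\bzero$, and $B:=M\sqrt{27/(\kappa\mu)}$. Then LA-SDG satisfies
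\begin{subequations}
\begin{align}
\liminf_{t\to\infty}\|\bq_t-\bth/\mu\|&\le B\quad\text{w.p.1},\label{eq.path}\\
\av{\|\bq_t-\bth/\mu\|}&\le B.\label{eq.mean}
\end{align}
\end{subequations}
In particular, $\av{\|\bq_t\|}=\mathcal{O}(\log^2(\mu)/\sqrt\mu)$ as
$\mu\to0$ if $\bth=\mathcal{O}(\sqrt\mu\log^2(\mu))$.
\end{theorem}
\begin{proof}
See Appendix \ref{app.queue}.
\end{proof}

Service is wasted only when a queue runs empty. For an accurate learned price,
this requires $r_t$ to be about as large as $\theta_{\min}:=\min_i\theta^i$.
The tail bound in \eqref{eq.meantail} therefore gives near-optimality.

\begin{theorem}\label{thm.cost}
Under Assumptions \ref{as.iid}--\ref{as.nd}, for $\mu\le\mu_0$ and
$\bth\ge\bzero$, LA-SDG satisfies
\begin{equation}\label{eq.cost}
\av{\Psi_t(\bx_t)}\le\Psi^*+\frac{\mu M^2}{2}
+4M\|\lam^*\|\,2^{-\theta_{\min}/(2\ell)}.
\end{equation}
The gap is thus $\mathcal{O}(\mu)$ if $\theta_{\min}\ge2\ell\log_2(1/\mu)$.
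For any fixed $C>0$ and small enough $\mu$, this includes
$\bth=C\sqrt\mu\log^2(\mu)\mathbf{1}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app.cost}.
\end{proof}

Together, the two theorems give the tradeoff $[\mu,\log^2(\mu)/\sqrt\mu]$ for
the bias used in \cite{clg}. The instance-dependent bias
$\bth=2\ell\log_2(1/\mu)\mathbf{1}$ gives $[\mu,\log(1/\mu)/\sqrt\mu]$.

\begin{remark}
Theorems \ref{thm.queue} and \ref{thm.cost} correspond to
\cite[Theorems 2 and 3]{clg}. Time averages are written there as limits, whose
existence is taken for granted; the bounds here hold for the upper limits. The
bias in \cite[Theorem 3]{clg} is read as having exact order
$\sqrt\mu\log^2(\mu)$, as it does in the algorithm and proof of that paper.
Almost sure convergence of $\hlam_t$, an auxiliary step there
\cite[Theorem 1]{clg}, is neither used nor claimed here.
\end{remark}

\section{The Role of Nondegeneracy}\label{sec.nd}

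This section explains why Assumption \ref{as.nd} appears. It is not needed to
prove Theorems \ref{thm.queue} and \ref{thm.cost}.

According to \cite[Lemma 2]{clg}, on each compact set there is $\epsilon>0$
with
\begin{equation}\label{eq.qg}
\cD^*-\cD(\lam)\ge\frac{\epsilon}{2}\|\lam-\lam^*\|^2.
\end{equation}
That paper applies \eqref{eq.qg} at $\gam_t$, which is not confined to the
nonnegative orthant.\footnote{The distinction matters only if $\lam^*$ has a
zero entry, and then growth on the orthant alone is insufficient. For one node
with $c_t=0$, $\Psi_t(x)=x^2/2$, $\cX=[0,1]$ and $q_1=0$, the queue stays
empty. With $\theta=\sqrt\mu\log^2(\mu)$, no $B=\mathcal{O}(1/\sqrt\mu)$
satisfies \eqref{eq.path}.}

\begin{proposition}\label{prop.equiv}
Under Assumptions \ref{as.iid}--\ref{as.bound}, Assumption \ref{as.nd} holds
if and only if \eqref{eq.qg} holds for some $\epsilon>0$ on a ball of $\RR^I$
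centered at $\lam^*$. With finitely many states, it holds if and only if
$\lam^*$ is the only maximizer of $\cD$ over $\RR^I$.
\end{proposition}
\begin{proof}
See Appendix \ref{app.equiv}.
\end{proof}

For finitely many states, nondegeneracy is thus the uniqueness condition of
\cite[Assumption 3]{huang2014}. With a continuum of states, the primal
variable is a function, and the finite-dimensional error bound of
\cite{hong2017} no longer applies. Indeed, \eqref{eq.qg} can then fail despite
uniqueness. Take one node and one outgoing link, with
\begin{equation}\label{eq.example}
\cX=[0,1],\qquad c_t=\tfrac12,\qquad \Psi_t(x)=\tfrac12x^2+\phi_tx,
\end{equation}
where the $\phi_t$ are i.i.d.\ and uniform on $[0,1]\cup[2,3]$. Gaps in the
support are a known source of hardness in the multisecretary problem
\cite{besbes2022}, and they play a similar role here.

Assumptions \ref{as.iid}--\ref{as.bound} hold with $\sigma=L_{\rm p}=1$,
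$\chi\equiv1$ and $M=1/2$. The allocation $x_t(\lambda)$ is $\lambda-\phi_t$
clipped to $[0,1]$. For $|\delta|\le1$, it follows that
$\cD'(2+\delta)=-\delta|\delta|/4$. Hence $\lambda^*=2$ is the unique
maximizer, while $\cD^*-\cD(2+\delta)=|\delta|^3/12$ violates \eqref{eq.qg}.
The tradeoff fails as well.

\begin{proposition}\label{prop.lower}
For the instance \eqref{eq.example}, there is $C>0$ such that for all small
$\nu>0$, every policy with $\av{\Psi_t(x_t)}\le\Psi^*+\nu$ has
$\av{q_t}\ge C\nu^{-2/3}$.
\end{proposition}
\begin{proof}
See Appendix \ref{app.lower}.
\end{proof}

Since $\mu^{-2/3}$ outgrows $\log^2(\mu)/\sqrt\mu$ as $\mu\to0$, the tradeoff
cannot be proved from Assumptions \ref{as.iid}--\ref{as.bound} alone.

\section{Concluding Remarks}

For nondegenerate instances of the model in \cite{clg}, the cost-delay
tradeoff of LA-SDG follows from the drift of the squared distance to a ball.
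No exponential moment, random waiting time or moving target is needed. The
learned price enters only through two facts: its increments vanish, and its
error vanishes on average. Degenerate instances can have a polynomially worse
tradeoff under every policy, and the exact performance of LA-SDG on them is
left open.

\appendices

\section{Proof of Lemma \ref{lem.growth}}\label{app.growth}

The first inequality in \eqref{eq.growth} is concavity. For the second, we
begin by checking, without Assumption \ref{as.nd}, that
\begin{equation}\label{eq.flat}
\nabla\cD(\lam^*)=\EE[\bA\bx_t^*+\bc_t]=\bzero,
\end{equation}
a fact also noted in \cite[Proposition 3]{clg}. By optimality, entry $i$ of
this gradient is at most zero, with equality if $(\lambda^*)^i>0$. If
$(\lambda^*)^i=0$, each link $e$ leaving $i$ has $(\bA^\top\lam^*)^e\ge0$.
Resetting its flow to zero does not increase $\cL_t(\cdot,\lam^*)$, so that
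flow is already zero in the unique minimizer $\bx_t^*$. Nothing leaves node
$i$, and entry $i$ is also at least zero.

Let $\mathcal{V}$ be the finite set of moves that are free with positive
probability. For small enough $a>0$, the following hold.
\begin{enumerate}
\item[(i)] For each $\bv\in\mathcal{V}$, the event $G_{\bv}$ that $\bv$ is
free and $\bx_t^*+a\bv\in\cX$ has probability at least $a$.
\item[(ii)] For each $\del$, some $\bv\in\mathcal{V}$ has
$\del^\top\bA\bv\le-aL_{\rm p}\|\del\|$.
\end{enumerate}
Here (ii) uses Assumption \ref{as.nd} and compactness of the unit sphere.
Given $\del$, take $\bv$ from (ii) and put $\tau:=a\min\{\|\del\|,1\}$. Bound
$\cD_t(\lam^*+\del)$ by evaluating the Lagrangian at $\bx_t^*+\tau\bv$ on
$G_{\bv}$, and at $\bx_t^*$ otherwise. By \eqref{eq.flat},
$\EE[\cL_t(\bx_t^*,\lam^*+\del)]=\cD^*$. Smoothness and
$\tau\le a\|\del\|$ then give
\begin{align*}
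\cD(\lam^*+\del)-\cD^*
&\le\PP(G_{\bv})\big(\tau\del^\top\bA\bv+L_{\rm p}\tau^2/2\big)\\
&\le-a^2L_{\rm p}\tau\|\del\|/2.
\end{align*}
This is \eqref{eq.growth} with $\kappa:=a^3L_{\rm p}/2$.\hfill$\square$

\section{Proof of Lemma \ref{lem.learn}}\label{app.learn}

The projection in \eqref{eq.learn} is nonexpansive and fixes $\lam^*$.
Expanding the square and using \eqref{eq.growth},
\[
\EE[\varepsilon_{t+1}^2]\le\EE[\varepsilon_t^2]
-2\kappa\eta_t\EE[h(\varepsilon_t)]+\eta_t^2M^2.
\]
Summing over $t\le T$, where $\eta_t\ge\eta_T$, yields
\[
\frac1T\sum_{t=1}^T\EE[h(\varepsilon_t)]
\le\frac{\varepsilon_1^2+M^2\sum_{t\le T}\eta_t^2}{2\kappa T\eta_T}
=\mathcal{O}\Big(\frac{\log T}{\sqrt T}\Big).
\]
By \eqref{eq.h}, $\av{\varepsilon_t}\le\rho$ for every
$\rho\in(0,1]$.\hfill$\square$

\section{Proof of Lemma \ref{lem.ball}}\label{app.ball}

Write $\bg_t:=\bg_t(\gam_t)$, and let $\bu_t:=\bq_{t+1}-\bq_t-\bg_t\ge\bzero$
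be the unused service. If $u_t^i>0$, then $q_{t+1}^i=0$, so
$q_t^i+u_t^i=|g_t^i|$. Therefore
\begin{equation}\label{eq.u}
\|\bu_t\|\le M,\quad \bq_t^\top\bu_t\le M^2,\quad
u_t^i>0\Rightarrow q_t^i<M.
\end{equation}
It suffices to consider $t$ so large that $\eta_t\le\mu$ and
$\eta_tM\le\mu\kappa/2$. The error $\bz_t:=\gam_t-\lam^*$ has increment
\[
\bd_t:=\bz_{t+1}-\bz_t=\mu\bg_t+\mu\bu_t+(\hlam_{t+1}-\hlam_t).
\]
Nonexpansiveness gives $\|\bq_{t+1}-\bq_t\|\le M$ and
$\|\hlam_{t+1}-\hlam_t\|\le\eta_tM$. Hence $\|\bd_t\|\le2\mu M\le\ell$.

\textbf{Proof of \eqref{eq.ball}:} Define
\begin{align*}
V_t&:=\tfrac12\big([r_t-b]^+\big)^2,& H_t&:=[r_t-b]^+\min\{r_t,1\},\\
\beta_t&:=[r_t-b]^+/r_t,& J_t&:=\ind\{r_t>b-\ell\},
\end{align*}
with $\beta_t:=0$ if $r_t=0$. Note that $0\le\beta_t\le J_t$ and
$H_t=\beta_th(r_t)$. Now $2V_{t+1}$ is the squared distance from $\bz_{t+1}$
to the ball $\{\bz:\|\bz\|\le b\}$, which contains $(1-\beta_t)\bz_t$. Thus
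$2V_{t+1}\le\|\beta_t\bz_t+\bd_t\|^2$. Moreover, if $J_t=0$ then
$V_t=V_{t+1}=\beta_t=0$. In either case,
\begin{equation}\label{eq.step}
V_{t+1}-V_t\le\beta_t\bz_t^\top\bd_t+2\mu^2M^2J_t.
\end{equation}
The three parts of $\bd_t$ contribute as follows:
\begin{align*}
\EE[\mu\beta_t\bz_t^\top\bg_t\,|\,\cF_t]&\le-\mu\kappa H_t,\\
\mu\beta_t\bz_t^\top\bu_t&\le\mu M\varepsilon_t+\mu^2M^2J_t,\\
\beta_t\bz_t^\top(\hlam_{t+1}-\hlam_t)&\le\eta_tM(H_t+1).
\end{align*}
The first line is \eqref{eq.growth}. The second uses
$\bz_t=(\hlam_t-\lam^*)+\mu\bq_t-\bth$, along with \eqref{eq.u} and
$\bth^\top\bu_t\ge0$. The third uses $\|\beta_t\bz_t\|=[r_t-b]^+\le H_t+1$.
Substituting into \eqref{eq.step}, and recalling $\eta_tM\le\mu\kappa/2$,
\begin{align*}
\frac{\mu\kappa}{2}\EE[H_t]\le{}&\EE[V_t-V_{t+1}]+3\mu^2M^2\EE[J_t]\\
&+\mu M\EE[\varepsilon_t]+\eta_tM.
\end{align*}
Now average over time. The first term on the right telescopes, and the last
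two vanish by Lemma \ref{lem.learn} and $\eta_t\to0$. What remains is
$\av{H_t}\le(6\mu M^2/\kappa)\av{J_t}$, which is \eqref{eq.ball}.

\textbf{Proof of \eqref{eq.meantail}:} With $b=0$, inequality \eqref{eq.ball}
gives $\av{h(r_t)}\le\ell^2/2$. Then \eqref{eq.h} with $\rho=\ell$ gives
$\av{r_t}\le3\ell/2$. For any $b\ge0$, we have $H_t\ge\ell^2$ whenever
$r_t>b+\ell$, and so
\[
p(b+\ell)\le\tfrac12\,p(b-\ell).
\]
Hence $p(2k\ell)\le2^{-k}$ for $k=0,1,\ldots$ The tail bound follows, since
$p$ is non-increasing and at most one.\hfill$\square$

\section{Proof of Theorem \ref{thm.queue}}\label{app.queue}

By \eqref{eq.gamma}, $\|\bq_t-\bth/\mu\|\le(r_t+\varepsilon_t)/\mu$. Lemmas
\ref{lem.learn} and \ref{lem.ball} give \eqref{eq.mean}, because
$B=3\ell/(2\mu)$.

Let $Y$ be the lower limit in \eqref{eq.path}. Fatou's lemma and
\eqref{eq.mean} give $\EE[Y]\le B$. Now condition on any event $G\in\cF_n$ of
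positive probability. The iterates at time $n$ are bounded, and each $\bs_t$
with $t\ge n$ keeps its law and its independence of $\cF_t$. The proofs of
Lemmas \ref{lem.learn} and \ref{lem.ball} thus apply with sums started at $n$,
and they give $\EE[Y|G]\le B$. Hence $\EE[Y|\cF_n]\le B$ w.p.1 for all $n$.
L\'evy's upward theorem \cite[Theorem 14.2]{williams1991} states that
$\EE[Y|\cF_n]\to Y$ w.p.1 for any integrable function $Y$ of
$(\bs_1,\bs_2,\ldots)$. Therefore $Y\le B$ w.p.1.\hfill$\square$

\section{Proof of Theorem \ref{thm.cost}}\label{app.cost}

We first verify weak duality, $\cD^*\le\Psi^*$. Under any policy,
$\bA\bx_t+\bc_t\le\bq_{t+1}-\bq_t$, and so
\[
\cD_t(\lam^*)\le\Psi_t(\bx_t)+(\lam^*)^\top(\bq_{t+1}-\bq_t).
\]
For a stable policy, $\EE\|\bq_{T+1}\|$ stays bounded along some sequence of
horizons $T\to\infty$. Averaging along it gives
$\cD^*\le\av{\Psi_t(\bx_t)}$, as required.

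Return to LA-SDG, and let $W_t:=\|\mu\bq_t+\lam^*-\bth\|^2/(2\mu)$. Since
$\|\bq_{t+1}\|\le\|\bq_t+\bg_t\|$,
\begin{align*}
&W_{t+1}-W_t\le\mu\bq_t^\top\bg_t+\frac{\mu M^2}{2}
+(\lam^*-\bth)^\top(\bg_t+\bu_t)\\
&\quad\le\gam_t^\top\bg_t+M\varepsilon_t+\frac{\mu M^2}{2}
+M\|\lam^*\|\,\ind\{\bu_t\ne\bzero\}.
\end{align*}
Add $\Psi_t(\bx_t)$ to both sides. By Lemma \ref{lem.growth},
$\EE[\Psi_t(\bx_t)+\gam_t^\top\bg_t]=\EE[\cD(\gam_t)]\le\cD^*\le\Psi^*$.
Averaging and using Lemma \ref{lem.learn},
\begin{equation}\label{eq.dpp}
\av{\Psi_t(\bx_t)}\le\Psi^*+\frac{\mu M^2}{2}
+M\|\lam^*\|\av{\ind\{\bu_t\ne\bzero\}}.
\end{equation}
If $u_t^i>0$, then $\mu q_t^i<\ell$ by \eqref{eq.u}, so
$r_t+\varepsilon_t\ge\theta^i-\mu q_t^i>\theta_{\min}-\ell$. This forces
$\varepsilon_t>\ell$ or $r_t>\theta_{\min}-2\ell$. Lemmas \ref{lem.learn} and
\ref{lem.ball} now give
\[
\av{\ind\{\bu_t\ne\bzero\}}\le\frac{\av{\varepsilon_t}}{\ell}
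+p(\theta_{\min}-2\ell)\le4\cdot2^{-\theta_{\min}/(2\ell)}.
\]
Inserting this into \eqref{eq.dpp} proves \eqref{eq.cost}.\hfill$\square$

\section{Proof of Proposition \ref{prop.equiv}}\label{app.equiv}

By Lemma \ref{lem.growth}, Assumption \ref{as.nd} implies both \eqref{eq.qg}
on the unit ball around $\lam^*$ and uniqueness. Suppose that it fails for
some $\del\ne\bzero$. Along a feasible move $\bv$, the derivative of
$\cL_t(\cdot,\lam^*+\tau\del)$ at $\bx_t^*$ is
\[
\bv^\top\nabla_{\bx}\cL_t(\bx_t^*,\lam^*)+\tau\del^\top\bA\bv.
\]
The first term is nonnegative. With probability one, the second is nonnegative
for $\tau>0$ whenever the first is zero. As $\cX$ is a box, it follows that
$\bx_t(\lam^*+\tau\del)=\bx_t^*$ for all $\tau>0$ below a positive threshold
that depends on the state. Strong convexity also gives
$\|\bx_t(\lam^*+\tau\del)-\bx_t^*\|\le\tau\|\bA^\top\del\|/\sigma$. By
dominated convergence and \eqref{eq.flat},
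$\nabla\cD(\lam^*+\tau\del)=o(\tau)$. Hence
$\cD^*-\cD(\lam^*+\tau\del)=o(\tau^2)$, and \eqref{eq.qg} fails. With finitely
many states there is a common threshold. The gradient then vanishes for small
$\tau>0$, so the maximizer is not unique.\hfill$\square$

\section{Proof of Proposition \ref{prop.lower}}\label{app.lower}

Here $x_t^*=\ind\{\phi_t\le1\}$ is a fair coin. For $\rho\in(0,1]$, squaring
\eqref{eq.queue} shows that the policy $\max\{x_t^*,\rho\}$ has
$\av{q_t}\le1/(4\rho)$. Its cost tends to $\EE[\Psi_t(x_t^*)]=\cD^*$ as
$\rho\to0$. Thus $\Psi^*\le\cD^*$.

Consider a stable policy with cost at most $\Psi^*+\nu$; for an unstable one
there is nothing to prove. Put $\Delta_t:=|x_t-x_t^*|$, and note that
$a_t:=|x_t^*+\phi_t-2|$ is uniform on $[0,1]$. For $\rho\in(0,1]$,
\begin{align*}
&\Psi_t(x_t)+2(q_{t+1}-q_t)-\cD_t(2)\ge\cL_t(x_t,2)-\cD_t(2)\\
&\qquad=a_t\Delta_t+\tfrac12\Delta_t^2
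\ge\rho\Delta_t-\tfrac12\big([\rho-a_t]^+\big)^2.
\end{align*}
The subtracted term has mean $\rho^3/6$. Take $\rho=\nu^{1/3}$, and average
along horizons $T\to\infty$ for which $\EE[q_{T+1}]$ is bounded. For all large
such $T$,
\begin{equation}\label{eq.dev}
\frac1T\sum_{t=1}^T\EE[\Delta_t]\le2\nu^{2/3}.
\end{equation}

Fix $n\ge1$, and let $S_t:=\sum_{j=t}^{t+n-1}(\frac12-x_j^*)$. From
\eqref{eq.queue},
\[
q_{t+n}\ge[S_t]^+-\sum_{j=t}^{t+n-1}\Delta_j.
\]
The sum $S_t$ is symmetric, with $\EE[S_t^2]=n/4$ and
$\EE[S_t^4]\le3(n/4)^2$. H\"older's inequality gives
$\EE|S_t|\ge\sqrt{n/12}$, and hence $\EE\big[[S_t]^+\big]\ge\sqrt n/7$.
Averaging along the horizons in \eqref{eq.dev},
\[
\av{q_t}\ge\sqrt n/7-2n\nu^{2/3}.
\]
For $n=\lfloor\nu^{-4/3}/28^2\rfloor$, the right side is at least
$\sqrt n/14$, which is of order $\nu^{-2/3}$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{tassiulas1992}
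L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing
systems and scheduling policies for maximum throughput in multihop radio
networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, 1992.

\bibitem{neely2010}
M.~J. Neely, \emph{Stochastic Network Optimization with Application to
Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{berry2002}
R.~A. Berry and R.~G. Gallager, ``Communication over fading channels with
delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, 2002.

\bibitem{neely2007}
M.~J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless
downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~9, 2007.

\bibitem{huang2011}
L.~Huang and M.~J. Neely, ``Delay reduction via Lagrange multipliers in
stochastic network optimization,'' \emph{IEEE Trans. Autom. Control},
vol.~56, no.~4, 2011; arXiv:0904.3795.

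\bibitem{huang2014}
L.~Huang, X.~Liu, and X.~Hao, ``The power of online learning in stochastic
network optimization,'' in \emph{Proc. ACM SIGMETRICS}, 2014;
arXiv:1404.1592.

\bibitem{chen2017saga}
T.~Chen, A.~Mokhtari, X.~Wang, A.~Ribeiro, and G.~B. Giannakis, ``Stochastic
averaging for constrained optimization with application to online resource
allocation,'' arXiv:1610.02143, 2016.

\bibitem{clg}
T.~Chen, Q.~Ling, and G.~B. Giannakis, ``Learn-and-adapt stochastic dual
gradients for network resource allocation,'' arXiv:1703.01673, 2017.

\bibitem{hong2017}
M.~Hong and Z.-Q. Luo, ``On the linear convergence of the alternating
direction method of multipliers,'' \emph{Math. Program.}, vol.~162, 2017.

\bibitem{bgt2001}
D.~Bertsimas, D.~Gamarnik, and J.~N. Tsitsiklis, ``Performance of multiclass
Markovian queueing networks via piecewise linear Lyapunov functions,''
\emph{Ann. Appl. Probab.}, vol.~11, no.~4, pp.~1384--1428, 2001.

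\bibitem{liu2018}
X.~Liu and L.~Ying, ``A simple steady-state analysis of load balancing
algorithms in the sub-Halfin-Whitt regime,'' arXiv:1804.02622, 2018.

\bibitem{nemirovski2009}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic
approximation approach to stochastic programming,'' \emph{SIAM J. Optim.},
vol.~19, no.~4, 2009.

\bibitem{bertsekas2003}
D.~P. Bertsekas, A.~Nedi\'c, and A.~Ozdaglar, \emph{Convex Analysis and
Optimization}. Athena Scientific, 2003.

\bibitem{besbes2022}
O.~Besbes, Y.~Kanoria, and A.~Kumar, ``Dynamic resource allocation:
Algorithmic design principles and spectrum of achievable performances,''
arXiv:2205.09078, 2022.

\bibitem{williams1991}
D.~Williams, \emph{Probability with Martingales}. Cambridge University Press,
1991.

\end{thebibliography}

\end{document}
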